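# THE LIMIT DISTRIBUTION AND THE DEGREES OF FREEDOM IN BIVARIATE MONOTONE REGRESSION

Claude

*Autonomous unpublished manuscript*

The least squares estimator of a function that is nondecreasing in each of two variables is studied for a uniform random design, normal errors and a regression function with positive, Hölder continuous partial derivatives. At an interior point, $n^{1/4}(\log n)^{1/8}$ times its error is shown to have a nondegenerate limit distribution. The expected number $E(D)$ of distinct fitted values is asymptotic to a multiple of $n^{1/2}(\log n)^{3/4}$, and the expected sum of squared errors is asymptotic to $3\sigma^2E(D)/\log n$. It follows that the residual sum of squares divided by $n-2D$ is an efficient estimator of $\sigma^2$. The proofs rest on a scaling limit for the monotone curves that best fit pure noise.

*Key words and phrases.* Asymptotic distribution, effective dimension, isotonic regression, lower layers, variance estimation, white noise.

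## 1. Introduction

Consider observations

$$y_k=\mu(X_k)+\sigma\varepsilon_k,\qquad k=1,\dots,n,\tag{1}$$

where the $X_k$ are uniform on $[0,1]^2$, the $\varepsilon_k$ are standard normal, all are independent, and $\mu$ is nondecreasing in each variable. The least squares estimator $\hat\theta$ of $\theta=[\mu(X_1),\dots,\mu(X_n)]'$ is the projection of $y$ onto the cone of vectors that respect the coordinatewise order. Let $\hat\mu$ be any measurably chosen monotone function that interpolates $\hat\theta$ and lies between $\min y_k$ and $\max y_k$. Let $D$ be the divergence of $\hat\theta$, which is almost surely the number of distinct fitted values, and write $\mathcal R=\mathcal R(\sigma)=E\|\hat\theta-\theta\|^2$.

Meyer and Woodroofe (2000) proposed $D$ as the degrees of freedom of a shape-restricted fit. For any closed convex constraint, they showed that

$$E\langle\varepsilon,\hat\theta-\theta\rangle=\sigma E(D),\qquad E\|y-\hat\theta\|^2=n\sigma^2-2\sigma^2E(D)+\mathcal R.\tag{2}$$

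The ratio $\mathcal R/[\sigma^2E(D)]$ therefore determines both the effective dimension and the residual degrees of freedom. For one covariate, they proved that this ratio has a limit, close to $1/2$. Their proof used the limit distribution of $n^{1/3}(\hat\mu-\mu)$ at a point, which goes back to Brunk (1970).

Much less is known for two covariates. Hanson, Pledger and Wright (1973) proved consistency. Chatterjee, Guntuboyina and Sen (2018), for lattices, and Han, Wang, Chatterjee and Samworth (2019), for random designs as well, bounded $\mathcal R$ by $n^{1/2}$ times a positive power of $\log n$. Han and Zhang (2020) found a limit distribution, at the rate $n^{1/4}$, for a different estimator based on rectangles. They remarked that a limit theory for multivariate least squares is hard to expect, because there are so many upper sets.

Such a theory is obtained here for model (1), when $\mu$ has positive, Hölder continuous partial derivatives. At interior points, $n^{1/4}(\log n)^{1/8}(\hat\mu-\mu)$ converges in distribution, and

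$$E(D)\sim\text{const}\cdot n^{1/2}(\log n)^{3/4},\qquad \mathcal R\sim\frac{3\sigma^2E(D)}{\log n}.\tag{3}$$

Thus least squares converges faster than the rectangle estimator at these $\mu$. Informally, the noise that a level curve fits at small scales makes the curve stiff at large scales, so the estimator smooths along level curves. The results are not uniform over all monotone $\mu$, and they do not cover lattice designs or more than two covariates.

The power $3/4$ comes from the upright matching theorem, stated in (5). Ding and Wirth (2023) found the same power in the random field Ising model. Discrete curves in a Brownian potential with a prescribed quadratic stiffness were studied by Dembin, Elboim and Peled (2025), who found their roughness, and by Otto, Palmieri and Wagner (2025), who found the leading term of their energy. Here the stiffness has to be derived from monotonicity, and the curves themselves have to be shown to converge. The plan of proving tightness, measurability and then uniqueness is familiar from Gwynne and Miller (2021). The local modification in Section 5 is in the spirit of van den Berg and Kesten (1993).

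The results are stated in Section 2. Sections 3 and 4 contain preliminaries, and Sections 5–7 contain the proofs of the three theorems.

## 2. Bivariate monotone regression

*Optimal paths.* Let the $(t,x)$ plane carry a Poisson process $(t_i,x_i)$ of unit rate with independent standard normal marks $\varepsilon_i$. A *path* is a function $g$ on an interval $[s,t]$ with Lipschitz constant at most one. Put

$$N(g)=\sum_{s<t_i\le t}\varepsilon_i\,[1\{x_i<g(t_i)\}-1\{x_i<0\}].\tag{4}$$

If $p=(s,x)$ and $q=(t,x')$ can be joined by a path, let $N(p,q)$ be the maximum of $N(g)$ over such paths, and call the maximizers *geodesics*. Write $|q-p|=\sqrt{(t-s)^2-(x'-x)^2}$.

The paths from $p$ to $q$ fill a tilted rectangle of area $|q-p|^2/2$, and they are the boundaries of its lower sets. A *boost* stretches one diagonal direction and shrinks the other by the same factor. Boosts preserve areas and paths, as in the theory of increasing subsequences [Aldous and Diaconis (1995)]. So $EN(p,q)=h(|q-p|)$ for a continuous, nonnegative function $h$, which is superadditive by concatenation. Further,

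$$\tau(L):=h(L)/L\asymp(\log L)^{3/4},\qquad L\ge2.\tag{5}$$

With random signs as marks, (5) is the upright matching theorem of Shor (1986), Rhee and Talagrand (1988) and Leighton and Shor (1989). The normal case follows from Jensen's inequality in one direction, and from $|\varepsilon|=\int_0^\infty1\{|\varepsilon|>u\}du$ and thinning in the other.

Let $\beta=\tau(L)^{-1/3}$. Measure $t$ in units of $L$ and $x$ in units of $L\beta^2$, so that paths have slopes at most $\beta^{-2}$. In these coordinates, let $W_L(S)$ be the sum of the marks in $S$ divided by $L\beta$, and put

$$G_L(g)=\frac{N(g)}{L\beta}-\beta^{-4}(t-s),\qquad G_L(p,q)=\max_gG_L(g).\tag{6}$$

Regard $W_L$ as indexed by dyadic rectangles. Regard $G_L$ as a family of functions of $(x,x')$, indexed by dyadic rationals $s<t$, with uniform convergence on compact sets.

**THEOREM 1.** *As $L\to\infty$, $(W_L,G_L)$ converges in distribution to $(W,G)$, where $W$ is white noise and $G$ is a measurable function of $W$, continuous in $(x,x')$. Moreover, $\tau(L)\sim(\frac43a\log L)^{3/4}$, where $a=EG((0,0),(2,0))/\log4$ is positive and finite.*

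For continuous $g$ on an interval with dyadic ends, let $G(g)$ be the infimum, over dyadic partitions, of the sum of $G$ between successive points of the graph. Formally, $G(g)$ is the white noise under $g$, less $\frac12\int g'^2$, less an infinite constant. Put

$$\mathcal E(g)=G(g)-\tfrac12\int g(t)^2dt.\tag{7}$$

Call a continuous $g$ on $\mathbb R$ a *ground state* if $g(i)=o(|i|^{1/4})$ along the integers and if, on every interval with integer ends, $g$ maximizes $\mathcal E$ for its end values. It is shown in Section 6 that ground states exist and share a common value $V=g(0)$. The distribution of $V$ is nondegenerate, symmetric and sub-Gaussian. Let $b=E(V^2)$.

*The limit distribution.* Suppose from now on that the partial derivatives $\mu_1$ and $\mu_2$ are positive and Hölder continuous on $[0,1]^2$.

**THEOREM 2.** *In model* (1), *for such a $\mu$, $\sigma>0$ and $z\in(0,1)^2$,*

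$$\Big[\frac{n}{2\sigma^2\mu_1(z)\mu_2(z)}\Big]^{1/4}\Big[\frac{a\log(n\sigma^2)}3\Big]^{1/8}[\hat\mu(z)-\mu(z)]\Rightarrow V,\tag{8}$$

*and all moments converge.*

*Risk and degrees of freedom.* Let $\Delta_0=\int\sqrt{\mu_1\mu_2}\,dz$ and $\kappa=\frac{\sqrt2}{3}\,b\,(3/a)^{1/4}$.

**THEOREM 3.** *Under the same conditions,*

$$\mathcal R\sim3\kappa\sigma\Delta_0n^{1/2}(\log n)^{-1/4},\qquad\sigma E(D)\sim\kappa\Delta_0n^{1/2}(\log n)^{3/4}.\tag{9}$$

The constants $a$ and $b$ are not evaluated here, but they cancel from the ratio in (3).

*Variance estimation.* Proposition 3 of Meyer and Woodroofe (2000) gives efficient variance estimators when $E(D)=o(\sqrt n)$. That condition fails here, and $\sqrt n$ times the bias of $\|y-\hat\theta\|^2/n$ tends to $-\infty$, by (2) and (9). The fact that $\mathcal R=o(\sqrt n)$ supplies a correction.

**COROLLARY 1.** *Under the same conditions, if $\tilde\sigma^2=\|y-\hat\theta\|^2/\max(n-2D,n/2)$, then $\sqrt n(\tilde\sigma^2-\sigma^2)$ is asymptotically normal with mean $0$ and variance $2\sigma^4$.*

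PROOF. Let $T=\sigma\langle\varepsilon,\hat\theta-\theta\rangle-\sigma^2D$. Then

$$\|y-\hat\theta\|^2-(n-2D)\sigma^2=\sigma^2(\|\varepsilon\|^2-n)+\|\hat\theta-\theta\|^2-2T.$$

For Lipschitz $f$, $E(\langle\varepsilon,f\rangle-\operatorname{div}f)^2=E\|f\|^2+E\operatorname{tr}[(\nabla f)^2]$ [Bellec and Zhang (2021), Theorem 2.1]. So $E(T^2)=\sigma^2\mathcal R+\sigma^4E(D)=o(n)$. The last two terms in the display are therefore $o_p(\sqrt n)$, and $D=o_p(n)$. □

## 3. Bounds for optimal paths

Below, $C$ and $c$ denote positive constants. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(L^{-k})$ for every $k$. A variable $\xi\ge0$ is *tame* if $Ee^{\lambda\xi}\le C_\lambda$ for all $\lambda$, with absolute constants $C_\lambda$. Frequent use is made of

$$N(g\vee g')+N(g\wedge g')=N(g)+N(g').\tag{10}$$

The first two lemmas are in the original units. Let $\mathcal Q=\{|t|+|x|\le L^{1.01}\}$, and let $X$ denote the positions of the Poisson points.

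**LEMMA 1.** *W.o.p., the number of points in every subset of $\mathcal Q$ bounded by two paths and two line segments is within $L^{5/3}$ of its area, and*

$$|E[N(p,q)\mid X]-h(|q-p|)|\le L^{2/3}\tag{11}$$

*for all $p,q\in\mathcal Q$ that can be joined.*

PROOF. Divide the plane into squares of side $\sqrt L$. W.o.p., each square meeting $\mathcal Q$ contains $L+O(L^{0.6})$ points. The boundary of the subset meets $O(L^{0.51})$ squares, and the first assertion follows.

Let $f(X)=E[N(p,q)\mid X]$, and let $d_i$ be the decrease in $f$ when point $i$ is deleted, that is, when $\varepsilon_i$ is set to zero. Jensen's inequality gives $d_i\ge0$. Using the old geodesic as a competitor shows that $d_i$ is at most the expected contribution of $\varepsilon_i$ to that geodesic. So $d_i\le1$ and $\sum d_i\le f$.

Such self-bounding functions satisfy $P\{|f-Ef|>u\}\le2\exp[-u^2/(2Ef+u)]$ [Boucheron, Lugosi and Massart (2013), Theorem 6.12, applied to binomial approximations of $X$]. This gives (11), with room to spare, on a grid of mesh $L^{-2}$. It extends to all pairs because $f$ increases with the rectangle. □

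Call $X$ *regular* if it has these properties. In the rest of this section, a regular $X$ is fixed and expectations are conditional on it.

**LEMMA 2.** *Let $R/L$ lie in a compact subset of $(0,\infty)$. For large $L$, with absolute constants,*

$$|h(R')-R'\tau(R)|\le CR\beta,\qquad0\le R'\le R.\tag{12}$$

*If $p,q\in\mathcal Q$ are at most $R$ apart in time, $\ell$ is their chord and $u$ is an intermediate time, then there is a tame $\xi$ such that all paths from $p$ to $q$ satisfy*

$$N(p,q)-N(g)\ge c\,\frac{[g(u)-\ell(u)]^2}{R\beta^3}-R\beta\,\xi.\tag{13}$$

PROOF. Let $A(p,q)$ be the area of the union of the regions between the chord and the geodesics. Let $\alpha$ be $L^{5/3}$ plus the supremum of the sub-Gaussian norms of $A(p,q)$ over $p,q\in\mathcal Q$ with $|q-p|\le R$. Clearly $\alpha<\infty$.

Fix $p$, and let $q$ range over a vertical segment $J$ that can be reached in time at most $R$. Only finitely many functions $N(p,q)$ of the marks arise. The set of points below a geodesic is a.s. unique, and its indicator is the gradient of $N(p,q)$, up to a fixed vector. These sets are nested as $q$ rises, by (10). The extreme ones differ by $K\le|J|R+A_1+A_2+L^{5/3}$ points, where $A_1$ and $A_2$ are the areas for the ends of $J$.

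The Maurey–Pisier inequality [Pisier (1986), Theorem 2.2] states that

$$E\Phi(F-EF)\le E\Phi[\tfrac\pi2\nabla F(\varepsilon)\varepsilon']$$

for vector-valued Lipschitz $F$, convex $\Phi$ and an independent copy $\varepsilon'$ of $\varepsilon$. By nesting, the differences between the components of $\nabla F\,\varepsilon'$ are increments of a normal random walk with $K$ steps. So the oscillation $M$ of $N(p,q)-EN(p,q)$ over $J$ satisfies

$$Ee^{\lambda M}\le CEe^{C\lambda^2K}\le C\exp(C\lambda^2|J|R+C\lambda^4\alpha^2).\tag{14}$$

The same holds with the ends reversed, and after any boost.

Now boost a given pair to $p=(0,0)$ and $q=(R',0)$, with $R'\le R$. Put $Y(x)=N(p,(u,x))+N((u,x),q)$. By (11), superadditivity and (5),

$$EY(x)-EY(0)\le-h\Big(\frac{x^2}{2R}\Big)+4L^{2/3}\le-\frac{2cx^2}{R\beta^3}+R\beta.$$

Let $v=R\beta+\sqrt\alpha$ and $x_0^2=vR\beta^3$, so that $x_0R\le v^2$. Apply (14) with $\lambda/v$ in place of $\lambda$ on the segments $|x|\le2^kx_0$. Since $\sum_k\exp(C\lambda^22^k-c\lambda4^{k-1})<\infty$, there is a tame $\xi_u$ with

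$$\sup_x\Big[Y(x)-Y(0)+\frac{cx^2}{R\beta^3}\Big]\le v\,\xi_u.\tag{15}$$

Every geodesic therefore has $|g(u)|\le Cx_0\sqrt{\xi_u}$. Integration over $u$ gives $\alpha\le CRx_0+L^{5/3}$. Hence $v^2\le Cv^{1/2}(R\beta)^{3/2}$; that is, $v\le CR\beta$.

Taking expectations in (15) gives $0\le h(R')-h(u)-h(R'-u)\le d:=CR\beta$. Let $f(u)=h(u)-u\tau(R)$ and $m=\sup_{u\le R}|f(u)|$. Then $|f(u)|\le(m+d)/2$ for $u\le R/2$, and $|f(u)|\le|f(R-u)|+d$ for all $u$. So $m\le3d$, which is (12).

Finally, define $Y$ without boosting. By (11), (12) and the concavity of $\sqrt{u^2-x^2}$ in $x$, $EY(x)-EY(\ell(u))\le-c[x-\ell(u)]^2/(R\beta^3)+CR\beta$. The argument for (15) applies again, and (13) follows from $N(p,q)-N(g)\ge Y(\ell(u))-Y(g(u))$. □

From here on the scaled coordinates are used. By (11) and (12), if $t-s=r$, then

$$EG_L(p,q)=rc_L(r)+\frac{\tau(rL)}{\tau(L)}\beta^{-4}\Big[\sqrt{r^2-\beta^4(x'-x)^2}-r\Big]+O(r),\tag{16}$$

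where $c_L(r)=[\tau(rL)-\tau(L)]/\beta=O(1+|\log r|)$ for large $L$. In particular, $\tau(rL)/\tau(L)\to1$, and the middle term converges to $-(x'-x)^2/(2r)$.

For an interval $I=[s,t]$ of length $r$ and an affine function $\ell$, the *box* $(I,\ell)$ consists of the pairs $p=(s,x)$, $q=(t,x')$ with $|x-\ell(s)|\le r$ and $|x'-\ell(t)|\le r$. Write $W_L(\ell)$ for the signed noise between the axis and $\ell$ over $I$. The *deficit* of a path from $p$ to $q$ is $\operatorname{def}(g)=G_L(p,q)-G_L(g)$.

**LEMMA 3.** *Consider a box in $\mathcal Q$ with $r$ in a compact subset of $(0,\infty)$ and $|\ell'|\le\beta^{-2}/2$, and let $u\in I$. For large $L$ there is a tame $\xi$, depending only on the marks over $I$, such that for all pairs in the box and all paths joining them,*

$$|G_L(p,q)-EG_L(p,q)-W_L(\ell)|\le r\xi,\tag{17}$$

$$\operatorname{def}(g)\ge cr^{-1}[g(u)-\ell(u)]^2-r\xi,\tag{18}$$

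$$\operatorname{def}(g)\ge cr^{-2}\int_I(g-\ell)^2-r\xi.\tag{19}$$

PROOF. Let $g^+$ and $g^-$ be geodesics between the upper corners and between the lower corners. By (10), the deficits of $g\vee g^+$ and $g\wedge g^-$ are at most $\operatorname{def}(g)$. So (18) follows from (13), and (19) follows by averaging over $u$.

Suppressing the times, (10) also gives

$$G_L(x_1,x_1')+G_L(x_2,x_2')\ge G_L(x_1,x_2')+G_L(x_2,x_1'),\qquad x_1\le x_2,\ x_1'\le x_2'.\tag{20}$$

So $G_L(x,x')$ lies between the two values of $G_L(x,x'_\pm)+G_L(x_-,x')-G_L(x_-,x'_\pm)$, where the subscripts denote corners. The means of these two bounds differ by $O(r)$, by (16). Each of their terms has one end at a corner, so (14) controls its centered oscillation. For a pair of corners, the Maurey–Pisier inequality applies directly to $G_L(p,q)-W_L(\ell)$, since $\alpha\le C(R\beta)^2$. This proves (17). □

## 4. Limit fields

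Let $\mathcal K$ be the set of limit points in distribution of $(W_L,G_L)$ as $L\to\infty$. In each of them, $W$ is white noise.

**LEMMA 4.** *The family $(W_L,G_L)$ is asymptotically tight, and $\mathcal K$ is compact. Every member of $\mathcal K$ has the following properties.*

(i) *$G$ is continuous, satisfies* (20), *has $EG((0,0),(1,0))=0$, and satisfies $G(p,q)=\max_x[G(p,(u,x))+G((u,x),q)]$ for every intermediate dyadic $u$.*

(ii) *Relations* (17) *and* (18) *hold for every box with dyadic times, with a tame $\xi$ determined by $G$ over $I$.*

(iii) *The distribution is invariant under dyadic shifts of time. If $\ell$ is affine with slope $v$, it is also unchanged when $W$ is read in the coordinates $(t,x-\ell(t))$ and $G(p,q)$ is replaced by*

$$G(p+\ell,q+\ell)-W(\ell)+v(x'-x)+\tfrac12v^2(t-s).\tag{21}$$

(iv) *For $r$ an integer power of two, the rescaled field $G(rp,rq)/r-c_r(t-s)$, with noise $W(r\,\cdot)/r$, is in $\mathcal K$. Here $c_r=EG((0,0),(r,0))/r$.*

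PROOF. Let the spatial coordinates range over a bounded set. Compare two right ends $q$ and $q'$ whose heights differ by at most $\delta^2$ and whose fixed times $t$ and $t'$ differ by at most $\delta^3$. By (18), all the geodesics concerned cross time $t-\delta$ at heights in $[-K,K]$, with probability near one, where $K$ does not depend on $\delta$. Then

$$|G_L(p,q)-G_L(p,q')|\le\sup_{|x|\le K}|G_L((t-\delta,x),q)-G_L((t-\delta,x),q')|.$$

For large $L$, the means on the right differ by $O(\delta\log(1/\delta))$, by (16). The fluctuations are $O_p(\sqrt\delta\log(1/\delta))$, by (17) applied to $O(\delta^{-2})$ boxes. The left end is treated in the same way. This proves asymptotic equicontinuity, hence tightness and the compactness of $\mathcal K$. It also shows that $o(1)$ changes in the times are negligible.

In the composition rule for $G_L$, the maximizing $x$ is tight by (18), so (i) follows. Property (ii) follows from Fatou's lemma, with the smallest admissible $\xi$. Translations preserve the Poisson process, and so do the boosts

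$$(t,x)\mapsto(1-v^2\beta^4)^{-1/2}(t+v\beta^4x,\;x+vt).$$

These converge to shears and change $t-s$ by $\beta^4[v(x'-x)+v^2(t-s)/2+o(1)]$. In view of (6), this gives (iii). For (iv), replace $L$ by $rL$. □

The additional terms in (21) cancel from deficits and from the difference of two fields with the same $W$.

**LEMMA 5.** *Let $(W,G)\in\mathcal K$.*

(i) *There is a variable $\Theta$, determined by $G$ over $[0,1]$ and tight uniformly over $\mathcal K$, with the following property. A function on the dyadic points of $[0,1]$, with deficit at most $\Lambda$ and end values in $[-B,B]$, differs from its chord by a function of Hölder-$\frac12$ norm at most $C(\Lambda,\Theta)\sqrt{\log(2+B)}$.*

(ii) *Along a subsequence, on a suitable probability space, the following hold a.s. on every interval with dyadic ends. Paths $g_L$ with convergent ends and bounded deficits have a subsequence converging, at dyadic times and in mean square, to a continuous $g$ with $G(g)\ge\limsup G_L(g_L)$. Conversely, every continuous $g$ with $G(g)>-\infty$ is a mean square limit of paths $g_L$, with any prescribed ends converging to those of $g$, for which $\liminf G_L(g_L)\ge G(g)$.*

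PROOF. Consider the boxes over dyadic subintervals of $[0,1]$, of length $r$, whose chords have end values $x,x'\in r\mathbb Z$. Take $u$ to be the midpoint. Let $\Theta$ be the supremum of $\xi/\log[(2+|x|+|x'|)/r]$. A union bound shows that $\Theta$ is uniformly tight.

Let $B_r$ be the maximum of $|g|$ on $r\mathbb Z\cap[0,1]$. By (18), the midpoint displacements of $g$ on intervals of length $r$ are at most $C(\Lambda,\Theta)\sqrt{r\log(2+B_r)}$. So $1+B_{r/2}\le(1+B_r)[1+C(\Lambda,\Theta)\sqrt r]$, and hence $B_r\le C(\Lambda,\Theta)(1+B)$. Summing the displacements proves (i).

For (ii), use Skorokhod's representation for $G_L$ together with the countably many $\xi$ of Lemma 3. By (18), $g_L$ is bounded at each dyadic time, so a subsequence converges at all of them. The inequality for $G(g)$ follows from its definition, and continuity follows from (i). By (19), the squared distance from $g_L$ to its linear interpolant with mesh $r$ has upper limit $O(r^2\log(1/r))$. This gives convergence in mean square. For the converse, join the points of $g$ on a mesh $r$ by geodesics, use the same bound, and let $r\to0$ slowly. □

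Geodesics of $G$ exist, by choosing midpoints successively. By (20), $G(g\vee g')+G(g\wedge g')\ge G(g)+G(g')$. So there is a highest geodesic between any two points.

For a step function $k$ on finitely many dyadic rectangles, write $k(g)=\int\!\int_0^{g(t)}k(t,x)\,dx\,dt$.

**LEMMA 6.** *In every member of $\mathcal K$, $G(p,q)$ is a function $G[W](p,q)$ of the white noise between the times of $p$ and $q$. For each step function $k$, a.s. for all continuous $g$,*

$$G[W+k](g)=G[W](g)+k(g).\tag{22}$$

PROOF. Divide $[s,t]\times[-j^2,j^2]$ into squares of side $2^{-j}$. Let $\zeta$ be the vector of sums of marks in these squares, standardized given $X$. The gradient of $G_L(p,q)$ is $1/(L\beta)$ times the signed indicator of the region between the geodesic and the axis. So the Gaussian Poincaré inequality bounds the mean of $\operatorname{Var}[G_L(p,q)\mid X,\zeta]$, for regular $X$, by $o(1)$ plus a multiple of the expected area by which this region differs from a union of squares. By (18) and (19), this is arbitrarily small when $j$, and then $L$, is large.

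The gradient also has bounded mean square. So $E[G_L(p,q)\mid X,\zeta]$ is approximated in mean square, uniformly in $L$, by finitely many terms of its Hermite expansion in $\zeta$. It remains to show that the coefficients do not depend on $X$ in the limit. Since exponentials span a dense subspace, it suffices to show this for the conditional mean of $G_L(p,q)$ when each $\varepsilon_i$ is increased by $k_i=k(t_i,x_i)/(L\beta)$.

As in Lemma 1, deleting point $i$ changes the corresponding conditional mean of $N(p,q)$ by $d_i+O(|k_i|)$, where $0\le d_i\le1$ and $\sum d_i\le E[N(p,q)\mid X]$. The variance of a Poisson functional is at most the expected sum of the squares of these changes [Last and Penrose (2018), Chapter 18]. Here that is $O(L\tau(L))=o(L^2\beta^2)$. The first assertion follows.

The same shift of the marks has likelihood ratio $\exp[\int k\,dW_L-\frac12\int k^2+o(1)]$. So the shifted pair converges in distribution to $(W+k,G[W+k])$. By Lemma 1, the shift adds $k(g)+o(1)$ to $G_L(g)$, uniformly in $g$. Lemma 5 then gives $G[W+k](p,q)=\max_g[G[W](g)+k(g)]$. Summing over partitions gives one inequality in (22). The other follows on using $W+k$ and $-k$. □

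Members of $\mathcal K$ may now be regarded as functions of one white noise. Since every limit is again such a function, convergence in $\mathcal K$ is convergence in probability.

## 5. Proof of Theorem 1

The first step is to show that a geodesic cannot select very unusual surroundings. The entropy inequality used for this is of the kind in Russo and Zou (2016).

**LEMMA 7.** *Let $g$ be the highest geodesic of $G\in\mathcal K$ from $(0,0)$ to $(M,0)$, where $M$ is a positive integer, and let $\gamma_i=\lfloor g(i)\rfloor$. Suppose that $\eta_i(m,m')\ge0$ depends only on $W$ over $[i,i+1]$ and that $Ee^{\eta_i(m,m')}\le2$. Then $\sum_iE\eta_i(\gamma_i,\gamma_{i+1})\le C_0M$, with $C_0$ absolute.*

PROOF. The Shannon entropy $H$ of $\gamma$ is finite by (18). If $\pi$ is its mass function, then any variables $S_m$ satisfy

$$E[S_\gamma+\log\pi(\gamma)]\le\log\sum_m\pi(m)Ee^{S_m},$$

by Jensen's inequality. So the sum in the lemma is at most $H+M\log2$.

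By (18), $|\gamma_{i+1}-2\gamma_i+\gamma_{i-1}|\le C(1+\xi)$, where $\xi$ belongs to the box over $[i-1,i+1]$ determined by $\gamma_{i\pm1}$. Treating odd and even $i$ separately, the expected absolute second differences have sum at most $C(H+M)$. They determine $\gamma$, and an integer variable $Z$ has entropy at most $C+\log(1+E|Z|)$. Hence $H/M\le C+\log(1+H/M)$, and $H\le CM$. □

Now let $G^1,G^2\in\mathcal K$ and $\Gamma=G^1-G^2$. It is to be shown that $\Gamma=0$. Let $G^1_j$ and $G^2_j$ be the fields rescaled by $r=2^{-j}$, and let $\Gamma_j$ be their difference. For a point $m$ at the middle time between $p$ and $q$, put

$$\delta^i(p,m,q)=G^i(p,q)-G^i(p,m)-G^i(m,q),\qquad d(p,q)=\min_m(\delta^1+\delta^2).$$

Thus $d\ge0$, with equality exactly when the two fields have a common optimal midpoint. By (18), $d$ is continuous, and it converges locally uniformly in probability when the fields converge.

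*Step 1: the total disagreement is finite.* Let $g^i$ be the highest $G^i$ geodesic from $(0,0)$ to $(1,0)$. Let $S^i_j$ be the expected sum of $\Gamma$ over its $2^j$ dyadic segments. Let $d_j$ be the corresponding expected sum of $d$ along $g^1$.

Since $\delta^i$ vanishes along $g^i$, $S^1_{j+1}-S^1_j\ge d_j$ and $S^2_{j+1}\le S^2_j$. Also $S^1_0=S^2_0$. On an interval of length $2^{-j}$, $\Gamma$ equals $2^{-j}(e_j+\Gamma_j)$ for a constant $e_j$. By Lemma 4, the supremum of $|\Gamma_j|$ over any unit box is tame. So Lemma 7 gives $|S^i_j-e_j|\le C$, and

$$\sum_jd_j<\infty.\tag{23}$$

*Step 2: there is no disagreement in the limit.* Let $(\bar G^1,\bar G^2)$ be the limit of $(G^1_j,G^2_j)$ along a subsequence, with corresponding function $\bar d$. Suppose that $\bar d((\frac14,0),(\frac12,0))>0$ with positive probability. It will be shown that $d_{j+2}$ is bounded below along the subsequence, contrary to (23).

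Work with the rescaled fields, so that $g^1$ has duration $M=2^j$. For integers $x_0$, take step functions $k_{x_0}$ such that, up to a constant,

$$k_{x_0}(g)=\frac\Lambda\delta\int_{[\frac14-\delta,\frac14]\cup[\frac12,\frac12+\delta]}(1-|g(t)-x_0|)_+\,dt.$$

Let $\mathcal A$ be the event, determined by $W$ over $[0,1]$, that the following hold.

(a) For some integer $|x_0|\le K$, $d((\frac14,x),(\frac12,x'))>\eta$ whenever $x$ and $x'$ are within $\eta$ of $x_0$.

(b) The variable $\Theta$ of $G^1_j$ is at most $K'$. For any end values in $[0,1]$ and any integer $|x_0|\le K$, the best $G^1_j$ path through $(\frac14,x_0)$ and $(\frac12,x_0)$ has deficit at most $K'$.

(c) $|\int k_{x_0}dW|\le K''$ for all $|x_0|\le K$.

White noise is ergodic under vertical shifts. So $K$ and $\eta<1$ can be chosen to make (a) as likely as desired, for large $j$ in the subsequence. Choose $K'$ next, and put $\Lambda=(K'+2)/\eta$.

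Consider a path on $[0,1]$ with deficit at most $2\Lambda$, and suppose that $\Theta\le K'$. If an end value is large enough, then the chord is large throughout $[\frac18,\frac14]$ or throughout $[\frac12,\frac58]$, and Lemma 5(i) gives $k_{x_0}(g)\le\Lambda$. The remaining paths are equicontinuous. So a dyadic $\delta<\frac18$ can be chosen for which all of them satisfy

$$\big|k_{x_0}(g)-\Lambda(1-|g(\tfrac14)-x_0|)_+-\Lambda(1-|g(\tfrac12)-x_0|)_+\big|\le\tfrac12.\tag{24}$$

Finally choose $K''$. In this way $P(\mathcal A^c)\le e^{-2C_0}$ for large $j$ in the subsequence.

Let $\mathcal A_i(m,m')$ be the event $\mathcal A$ for the noise over $[i,i+1]$, read relative to the chord with end values $m$ and $m'$. Lemma 7, applied to $2C_0$ times the indicators of the complements, shows that

$$\sum_iP[\mathcal A_i(\gamma_i,\gamma_{i+1})]\ge M/2.\tag{25}$$

Suppose that $(\gamma_i,\gamma_{i+1})=(m,m')$ and that $\mathcal A_i(m,m')$ occurs, with $x_0$ as in (a). Add $k_{x_0}$ to the noise in these coordinates, and let $g'$ be any $G^1_j$ geodesic from $(0,0)$ to $(M,0)$ for the new noise. By (22), its old deficit is at most $2\Lambda$. Comparison with the path obtained by rerouting $g^1$ as in (b) gives $k_{x_0}(g')\ge2\Lambda-K'-\frac12>\Lambda$. By (24), $g'$ is within $\eta$ of $x_0$ at the relative times $\frac14$ and $\frac12$. The noise between those times is unchanged, so $d>\eta$ on that segment of $g'$.

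Let $\mathcal B_i(m,m',x_0)$ be the event that the highest geodesic has these last two properties. By the Cameron–Martin formula and (c),

$$\sum_{x_0}P[\mathcal B_i(m,m',x_0)]\ge c\,P[(\gamma_i,\gamma_{i+1})=(m,m'),\ \mathcal A_i(m,m')],$$

with $c$ independent of $j$. For each $i$, the number of events $\mathcal B_i(m,m',x_0)$ that can occur together is bounded in terms of $K$, because two values of the chord are known to within $K+1$. Summing and using (25), the expected number of segments of length $\frac14$ on which $d>\eta$ is at least $cM$. Hence $d_{j+2}\ge c\eta$, the desired contradiction.

Shifting the subsequence gives the same conclusion at every dyadic scale. By Lemma 4(iii) and continuity, $\bar d=0$ a.s. for all pairs over all dyadic intervals.

*Step 3: conclusion.* Choosing common midpoints successively shows that $\bar G^1$ and $\bar G^2$ have a common geodesic between any $p$ and $q$ over $[0,1]$. For a step function $k$, consider the convex functions

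$$\lambda\mapsto\max_g[\bar G^i(g)+\lambda k(g)],\qquad i=1,2.$$

By (22), for each $\lambda$ they a.s. have a common subgradient. So they differ by a constant. Thus $\bar G^1(p,q)-\bar G^2(p,q)$ is invariant under a dense linear space of Cameron–Martin shifts. It is constant by the Gaussian zero–one law [Bogachev (1998), Section 2.5], and its mean is zero by Lemma 4.

By compactness, the supremum $\eta^{(j)}$ of $|\Gamma_j|$ over a unit box tends to zero in probability. It is tame, so $E\exp(\lambda\eta^{(j)})\to1$ for every $\lambda$. By Lemma 7, the sums of $\Gamma$ over the $2^j$ segments of $g^1$ and of $g^2$ both differ from $e_j$ by $o(1)$ in mean. The first sum is at least $\Gamma((0,0),(1,0))$, and the second is at most this value. So $\Gamma((0,0),(1,0))$ is constant, and therefore zero.

The same argument applies to rescaled pairs. With Lemma 4(iii), it shows that $\Gamma$ is constant over intervals of each length $2^{-j}$. The composition rule then forces $\Gamma=0$. So $\mathcal K$ has one member.

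In particular, $c_L(2)\to a\log2$. Hence $\tau(2L)^{4/3}-\tau(L)^{4/3}\to\frac43a\log2$, which gives the last assertion of Theorem 1. The constant is positive by (5). □

## 6. Proof of Theorem 2

*Ground states.* Define $\mathcal E_L$ as in (7), with $G_L$ in place of $G$. Let $Z_i$ be the supremum of $|g(i)|$ over all integers $T>2|i|$ and all paths $g$ on $[-T,T]$ that have $|g(\pm T)|\le T^{1/4}$ and come within one of maximizing $\mathcal E_L$ for their end values. For finite $L$, restrict $T$ to a fixed power of $\log L$.

**LEMMA 8.** *For regular $X$ and large $L$, $P(Z_i>u)\le Ce^{-cu^2}$. The same holds for $\mathcal E$.*

PROOF. Consider paths over a unit interval whose end values have integer parts $m$ and $m'$. There is a tame $\xi$, depending only on the marks over that interval, such that

$$-C(m^2+m'^2)-\xi\le\max_g\mathcal E_L(g)\le-c(m^2+m'^2)+\xi\tag{26}$$

for all such end values. The lower bound is asserted only for $|m-m'|\le\beta^{-2}/2$.

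In that range, both bounds follow from (16), (17) and (19), because $W_L(\ell)$ is normal with variance $O(1+|m|+|m'|)$. Outside it, $m^2+m'^2\ge c\log L$, and the bound on slopes gives $\int g^2\ge c(m^2+m'^2)$. At most $L^C$ functions $G_L(p,q)$ arise. Each has mean at most one and squared Lipschitz constant $O(|m|+|m'|)$. So

$$Ee^{\lambda\max G_L}\le L^C\exp[\lambda+C\lambda^2(|m|+|m'|)],$$

and the upper bound follows on taking $\lambda$ large. By Lemma 5(ii), (26) passes to $\mathcal E$ for all $m$ and $m'$.

Let $\gamma_j=\lfloor g(j)\rfloor$, fix a large integer $u_0$, and suppose that $|\gamma_i|>u\ge u_0$. Let $i_-<i<i_+$ be the nearest integers $j$ with $|\gamma_j|\le\max(u_0,3|j-i|^{1/4})$. Compare $g$ on $[i_-,i_+]$ with a path whose integer parts $\gamma'_j$ move from each end to zero, by $u_0$ per step, and then stay there. Since $\sum\gamma_j'^2\le Cu_0^2+C(i_+-i_-)$, (26) gives

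$$c\sum_{i_-<j<i_+}\gamma_j^2\le Cu_0^2+\sum_{i_-\le j<i_+}[C+\xi_j(\gamma)+\xi_j(\gamma')].$$

For a fixed sequence $\gamma$, independence over $j$ bounds the probability of this event by $C(u_0)C^{i_+-i_-}\exp(-c\sum\gamma_j^2)$. All the interior values exceed $u_0$ in absolute value. So, for large $u_0$, the sum over $\gamma$ and $i_\pm$ is at most $Ce^{-cu^2}$. □

**LEMMA 9.** *Almost surely, ground states exist and have a common value $V$ at zero. This value is sub-Gaussian and nondegenerate.*

PROOF. Let $g_T$ be the highest maximizer of $\mathcal E$ on $[-T,T]$ with both end values $T^{1/4}$. By Lemmas 5 and 8, a subsequence converges locally uniformly to some $\bar g$ with $|\bar g(i)|\le Z_i=o(|i|^{1/4})$. The limit is a ground state, because $\mathcal E$ is upper semicontinuous and its maximum is continuous in the end values, by Lemma 5(ii). Every ground state lies below $g_T$ for large $T$, by (20). So $\bar g$ is the highest ground state, and it is stationary under integer shifts of time. Likewise, there is a lowest one, $\underline g$.

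For $\eta>0$, let $g'$ be the lowest ground state of $\mathcal E_\eta(g)=G(g)-\frac12\int(g-\eta)^2$. It is distributed as $\underline g+\eta$. On $[-T,T]$,

$$\mathcal E(\bar g\wedge g')+\mathcal E_\eta(\bar g\vee g')\ge\mathcal E(\bar g)+\mathcal E_\eta(g')+\eta\int_{-T}^T(\bar g-g')_+.$$

The original end values can be restored by changing the first and last unit segments, at a cost that is tight in $T$, by (26) and stationarity. So the integral is tight in $T$, and stationarity forces it to vanish. Hence $E\bar g(0)\le E\underline g(0)+\eta$ for every $\eta$, and $\bar g(0)=\underline g(0)$. The tail bound is that of $Z_0$.

Suppose that $V$ were a constant $v$. Then a maximizer from $(-1,v)$ to $(1,v)$ would a.s. pass through $(0,v)$. By (22), the same would hold for $\mathcal E+k$, with $k(g)=(\Lambda/\delta)\int_0^\delta(1-|g-x_0|)_+$ and an integer $x_0>v+2$. By Lemma 5(i), this fails with positive probability if $\Lambda$ is large and then $\delta$ is small. □

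*A preliminary bound.* Return to model (1). For use in Section 7, allow $\sigma$ to vary in $[n^{-1/2+\delta},1/\delta]$, for a fixed $\delta>0$. Write $l=\log n$, $\rho=\sigma^{1/2}n^{-1/4}$ and $\rho_j=\min(\rho,z_j,1-z_j)$. Overwhelming probability now refers to powers of $n$.

**LEMMA 10.** *W.o.p., $\max_k|\hat\theta_k-\theta_k|\le\sigma l$, and for all $z$ with $n\rho_1\rho_2\ge l^2$,*

$$|\hat\mu(z)-\mu(z)|\le Cl^2\sigma(n\rho_1\rho_2)^{-1/2}.\tag{27}$$

PROOF. Isotonic regression preserves order and commutes with the addition of constants [Robertson, Wright and Dykstra (1988), Chapter 1]. So its error at the design points is at most $\sigma\max|\varepsilon_k|$.

W.o.p., every rectangle of area $v\ge l^2/n$ contains at least $nv/2$ design points, and the sum of the errors over each of its upper subsets is at most $Cl\sqrt{nv}$ in absolute value. For a Poisson sample, this follows from (5), the self-bounding inequality, Gaussian concentration and a union bound over a fine grid. Conditioning on the sample size multiplies probabilities by only $O(\sqrt n)$.

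Let $z^+=z+(\rho_1,\rho_2)$ and $S=\{\hat\mu\ge\hat\mu(z)\}\cap[0,z^+]$. The fit may be lowered slightly on $S$, so the residuals have a nonnegative sum there. Hence $\hat\mu(z)$ is at most $\mu(z^+)$ plus $\sigma$ times the average error over $S$.

Let $v\ge\rho_1\rho_2$ be the supremum of the areas of $[z',z^+]$ for $z'\in S$. Then $S$ contains at least $cnv$ design points. It is also a disjoint union of upper subsets of $O(l)$ rectangles of area at most $v$. This gives the upper bound in (27), since $\rho\le\sigma(n\rho_1\rho_2)^{-1/2}$. The lower bound is dual. □

*Proof of* (8). Let $z$ be at distance at least $l^{14}\rho$ from the boundary; it may vary with $n$. Put $\nu=\sqrt{\mu_1(z)\mu_2(z)}$. Give a point $z'$ the coordinates

$$t=\frac{m_1-m_2}{\sqrt2},\qquad x=\frac{m_1+m_2}{\sqrt2},\qquad\text{where } m_j=\sqrt n\,\mu_j(z)(z_j-z_j')/\nu.$$

The design now has unit intensity, and upper sets are regions below paths. To first order, $\mu(z')-\mu(z)=-\sigma x/S$, where $S=\sigma\sqrt{n/2}/\nu$. Choose $L$ with $L^2=S\tau(L)$, and put $w=L\beta^2$. Then $\log L\sim\frac14\log(n\sigma^2)$, and Theorem 1 gives

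$$\frac{\sigma w}S=\sigma S^{-1/2}\tau(L)^{-1/6}\sim\Big(\frac{2\sigma^2\nu^2}n\Big)^{1/4}\Big(\frac{a\log(n\sigma^2)}3\Big)^{-1/8}.$$

So it suffices to consider $V_n=S[\hat\mu(z)-\mu(z)]/(\sigma w)$.

For $|u|\le l^3$, let $c_u=\mu(z)+u\sigma w/S$. The set $U=\{\hat\mu>c_u\}$ maximizes $\sum_{X_k\in U}(y_k-c_u)$ over upper sets. Move the origin to $x=-uw$, pass to the scaled coordinates, and let $g_L$ be the boundary of $U$. After an arbitrarily small change, it separates the design points strictly. Then $V_n>u$ if $g_L(0)>u$, and $V_n\le u$ if $g_L(0)<u$.

Let $T=\lceil l^{12}\rceil$. By Lemma 10, w.o.p. $|g_L|\le l^3$ on $[-T,T]$. All paths on this interval with such end values lie within $O(l^{13}\rho)$ of $z$ in the unit square. The sample in that region can be coupled with a Poisson sample, with failure probability at most the area of the region, which is $o(n^{-1/3})$.

Let $\omega$ be the Hölder exponent of the derivatives. Replacing $\mu$ by its linear approximation changes the criterion, divided by $\sigma L\beta$, by $O(l^C\rho^\omega)$. By Lemma 1, replacing the sum of $x_k/S$ by an integral changes it by $O(l^CL^{-1/3})$. Since $Lw^2/S=L\beta$, the resulting criterion is $\mathcal E_L$, up to a constant. Thus $g_L$ maximizes $\mathcal E_L$ on $[-T,T]$ for its end values, to within $o(1)$.

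By Lemma 8, the values $g_L(i)$ are tight, and their limits are uniformly sub-Gaussian. By (26), Lemma 5(ii) and the Borel–Cantelli lemma, every joint limit of $(G_L,g_L)$ consists of $G$ and a ground state. So $g_L(0)\Rightarrow V$ for each fixed $u$, and hence $V_n\Rightarrow V$.

Lemma 8 also gives $P(|V_n|>u)\le Ce^{-cu^2}+Cn^{-1/3}$ for $0\le u\le l^3$. Moreover, $|V_n|\le l^3$ w.o.p., and $|\hat\mu|\le\max|y_k|$ always. So all moments converge. Applying the result to $-\mu(1-z_1,1-z_2)$ shows that $V$ is symmetric. Since $z$ and $\sigma$ were allowed to vary, the convergence is uniform over their stated ranges. □

## 7. Proof of Theorem 3

Let $\sigma$ vary as in Section 6. By Lemma 10, the design points within $2l^{14}\rho$ of the boundary contribute to $\mathcal R$ at most

$$l^Cn\sigma^2\int\min\Big(1,\frac1{n\rho_1\rho_2}\Big)dz\le l^{C'}\frac{\sigma^2}{\rho}=l^{C'}\rho\,\sigma\sqrt n,$$

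where the integral extends over that strip. This is negligible, since $\rho=O(n^{-1/4})$.

Divide the remainder into squares of side about $\rho/l$. W.o.p., each contains $1+o(1)$ times its expected number of design points. By monotonicity, the error at a design point lies between the errors at the lower and upper corners of its square, up to $O(\rho/l)$. Treat positive and negative parts separately, and use the uniform form of Theorem 2. It follows that

$$\mathcal R(\sigma)\sim3\kappa\Delta_0\,\sigma\sqrt n\,[\log(n\sigma^2)]^{-1/4},\tag{28}$$

uniformly for $n^{-1/2+\delta}\le\sigma\le1/\delta$. This proves the first relation in (9).

The second follows by integrating over the noise level. Let

$$F(\sigma)=\max_v\,[\,2\langle\varepsilon,v\rangle-\|v\|^2/\sigma\,],$$

where $\theta+v$ ranges over the monotone cone. The maximizer is $\hat\theta-\theta$. So $F'(\sigma)=\|\hat\theta-\theta\|^2/\sigma^2$, and $F(0+)=0$. Taking expectations and using (2),

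$$2\sigma E(D)=\frac{\mathcal R(\sigma)}\sigma+\int_0^\sigma\frac{\mathcal R(s)}{s^2}\,ds.\tag{29}$$

Fix $\sigma$ and put $\sigma_0=n^{-1/2+\delta}$. By (28), the first term on the right is $o(\sqrt n)$, and the integral over $[\sigma_0,\sigma]$ is

$$2\kappa\Delta_0\sqrt n\,l^{3/4}\,[1-(2\delta)^{3/4}+o(1)].$$

The rest of the integral equals $EF(\sigma_0)\le2E\langle\varepsilon,\hat\theta\rangle$, with $\hat\theta$ computed at the noise level $\sigma_0$. Divide $[0,1]^2$ into squares of side $\lambda\asymp\sigma_0l$. By Lemma 10, w.o.p. the fitted values in each square are within $C\lambda$ of the value of $\mu$ at its center. Subtract that constant, which does not affect the expectation, and write the remainder as an integral of indicators of upper sets. By (5), each square contributes at most $C\lambda\sqrt{n\lambda^2}\,[\log(n\lambda^2)]^{3/4}$. Hence

$$EF(\sigma_0)\le C\sqrt n\,(\delta l)^{3/4}$$

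for large $n$, with $C$ independent of $\delta$. Letting $n\to\infty$ and then $\delta\to0$ in (29) completes the proof. □
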